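# Estimating the conductance of a film of finite thickness from projected samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markers are scattered uniformly in a periodic conducting film $\{0<z<\tau f(x)\}$, $x\in\mathbb T^d$, and only their horizontal positions are recorded. The data are then $n$ draws from the density $f$, which we take to be bounded away from zero and in a Hölder ball of smoothness $s$. As $\tau\to0$ the conductance of the film becomes the effective conductivity of the scalar medium $f$, whose minimax rate is known to be $n^{-\min(1/2,4s/(4s+d))}$. We determine the minimax exponent for the film itself, for every $d$, every $s>0$, every nonzero symmetric contrast and every known thickness $\tau=\tau_0n^{-\theta}\le1$. At fixed thickness and $s>1$ the root mean squared error has exact order $n^{-\beta}$, where
$$\beta=\min_{k\ge1}\frac{k\,(1+k(s-1))}{2ks+(k-1)d}.$$
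Every integer $k$ is the unique minimizer on an interval of smoothness. The exponent therefore has infinitely many elbows, and the root-$n$ threshold moves from $d/4$ to $1+d/4$. At fixed thickness and $s<1$ the exact order is $(\log n/n)^{s/(2s+d)}$, and a plug-in estimator is optimal. Over the whole $(s,\theta)$ quadrant our bounds match up to constants, except for a factor $\log n$ at $s=\frac12,\frac23,\frac34,\dots$ and a factor $n^{o(1)}$ on one curve, which contains $(1,0)$.

**Keywords.** Effective conductivity, thin domains, rough surfaces, minimax rates, higher-order influence functions, moment matching.

**MSC 2020.** Primary 62G05, 62C20. Secondary 35B27, 35J25.

## 1 Introduction

Schubr [14] estimates the effective conductivity of a periodic medium from locations whose density is the conductivity itself. This experiment arises when a homogeneous film of varying thickness is seen in projection. Both the number of markers above a point and the sheet conductance there are proportional to the thickness. The scalar medium, however, is only the thin limit of the film, known as the Fick–Jacobs approximation [8, 15]. This article keeps the data and the density class of [14] and estimates the conductance of the film without that approximation.

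**The questions.** In the thin limit the rate is that of a quadratic functional [2, 3], and corrections of order at most three attain it [14]. (i) What is the rate at a fixed positive thickness? (ii) Does one finite Taylor order still govern it at every smoothness? (iii) How thin must the film be, relative to the sample size, for the rate of the scalar model to apply?

**Answers.** A density estimator resolves $f$ down to the length $\ell_0=n^{-1/(2s+d)}$. Undulations of that length give the surface a slope of order $\tau\ell_0^{s-1}$, and this slope separates two regimes. When it is polynomially small, Theorem 1 gives the rate as the outcome of a competition among Taylor orders. When it is polynomially large, Theorem 2 shows that the conductance is as hard to estimate as the whole profile in supremum norm. At fixed thickness each order governs the rate on its own interval of smoothness (Corollary 3), so the answer to (ii) is negative. The same corollary gives the critical thickness in (iii) explicitly for $s\le d/4$.

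For a film in three-dimensional space ($d=2$), the scalar model is estimable at the root-$n$ rate from $s=1/2$ on. A film of fixed thickness requires $s\ge3/2$. Its exponent has further elbows at $s\approx1.129,\ 1.057,\dots$, which accumulate at one.

**Method.** An undulation of length $h<\tau$ can be absorbed by a change of variables confined to a layer of depth $h$. This bounds every Taylor coefficient, uniformly in the thickness (Section 4). The estimator splits each coefficient into frequency blocks and keeps a block when its noise bound is below its signal bound (Section 5). The lower bound needs a nonzero coefficient at every order, and Section 6 computes one in closed form. For steep surfaces we replace the expansion by a construction with parallel fins, which rare undetectable notches disconnect (Section 8).

**Relation to the literature.** The closest results are those of Schubr [14] and of Chaubet and Divol [4], who treat eigenvalues of weighted Laplacians and a general class of regular functionals. Both obtain the quadratic rate with at most cubic corrections. Our estimator follows the higher-order method of Robins et al. [13], including their truncation of products of resolutions; see also [9]. The moment-matching priors and the scales $h_k$ below go back to the work of Lepski, Nemirovski and Spokoiny [11] on $L^k$ norms. There the functional fixes $k$, whereas here one functional selects each $k$ in turn. Expanding a boundary problem in the surface profile and flattening the domain are standard in water-wave theory [5, 10, 12], and identity (17) is a form of the relation of Ablowitz, Fokas and Musslimani [1]. The contribution here is the set of matching statistical bounds, through the block analysis, the nondegeneracy at all orders and the fin construction.

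# Part I. The film energy and its expansion

## 2 Setting

Fix $0<m<1<M$ and $B>\|1\|_{C^s}$. As in [14], $\mathcal F_s$ consists of the densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $m\le f\le M$ and $\|f\|_{C^s}\le B$. For integer $s$ this norm bounds the derivatives up to order $s$. We observe $n$ independent draws from $f$.

For a positive continuous profile $f$, not necessarily a density, and $0<\tau\le1$, let $\Omega_f=\{(x,z):x\in\mathbb T^d,\ 0<z<\tau f(x)\}$. Identify $e\in\mathbb R^d$ with $(e,0)$ and define symmetric matrices by
$$e^\top K_f^\tau e=\frac1\tau\inf_{\phi\in H^1(\Omega_f)}\int_{\Omega_f}|e+\nabla\phi|^2,\qquad e^\top K_f^0e=\min_{\phi\in H^1(\mathbb T^d)}\int f|e+\nabla\phi|^2.\tag{1}$$
The first is the conductance of the film with insulated faces. The second is the tensor of [14]. Fix a real symmetric $\Gamma\ne0$, and let the thickness be $\tau=\tau_0n^{-\theta}$ with $0<\tau_0\le1$ and $\theta\ge0$. Put
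$$\Phi(f)=\operatorname{tr}(\Gamma K^\tau_f),\qquad \mathcal R_n=\inf_{\widehat\Phi}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat\Phi-\Phi(f)|^2\big)^{1/2}.$$
Constants and estimators may depend on $d,s,m,M,B,\Gamma,\theta,\tau_0$, and $n$ is large. Define
$$h_k=n^{-k/(2ks+(k-1)d)},\qquad \beta_k=\frac{k(1+k(s-1))}{2ks+(k-1)d},\qquad \theta_0=\frac{1-s}{2s+d}.$$
Thus $h_k^{1+k(s-1)}=n^{-\beta_k}$, and $h_k$ increases to $\ell_0=n^{-1/(2s+d)}$. Since $k^2/(2ks+(k-1)d)$ increases for $k\ge2$,
$$h_k^{ks}\le h_2^{2s}=n^{-4s/(4s+d)}\qquad(k\ge2).\tag{2}$$

**Theorem 1 (gentle surfaces).** *Let $\theta>\theta_0$, which is automatic for $s>1$. Let $\beta$ be the smallest of the numbers*
$$\frac12,\qquad\frac{4s}{4s+d},\qquad(k-1)\theta+\beta_k\ \ \big(k\ge2,\ k(1-s)<1\big),\qquad\frac{\theta s}{1-s}\ \ (\text{if }s<1).\tag{3}$$
*Then $\mathcal R_n\ge cn^{-\beta}$. If $s\notin\{\frac12,\frac23,\frac34,\dots\}$, then $\mathcal R_n\le Cn^{-\beta}$. At these exceptional values, $\mathcal R_n\le Cn^{-\beta}\log n$.*

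When the list (3) is infinite its terms tend to infinity, so the minimum is attained.

**Theorem 2 (steep surfaces).** *If $0\le\theta<\theta_0$, then $\mathcal R_n\asymp(\log n/n)^{s/(2s+d)}$. If $0\le\theta=\theta_0$, then $\mathcal R_n=n^{-s/(2s+d)+o(1)}$. A plug-in estimator attains both upper bounds.*

**Corollary 3.** *(a) Let $\theta=0$. Put $s_1=1+d/4$, and for $k\ge2$ let $s_k>1$ solve*
$$(s-1)\big[2sk(k+1)+d(k^2-k-1)\big]=d.\tag{4}$$
*Then $s_k$ decreases strictly to one. We have $\mathcal R_n\asymp n^{-1/2}$ for $s\ge s_1$, and $\mathcal R_n\asymp n^{-\beta_k}$ for $s_k\le s\le s_{k-1}$. In the interior of the latter interval, $k$ is the unique minimizing order.*

*(b) Let $s\le d/4$. The minimax exponent equals the thin-limit exponent $4s/(4s+d)$ if and only if $\theta\ge\max\{2,4(1-s)\}/(4s+d)$.*

*Proof.* (a) We have $\beta_2<4s/(4s+d)$. For $k\ge2$, the difference $\frac12-\beta_k$ has the sign of $d-2k(s-1)$, and $\beta_{k+1}-\beta_k$ has the sign of the left side of (4) minus $d$. For $s>1$ that left side increases without bound in both $s$ and $k$. It exceeds $d$ at $(s,k)=(s_1,2)$.

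(b) By Theorem 2 we need $\theta>\theta_0$. Necessity then follows from the term $k=2$ of (3) when $s>1/2$, and from the last term when $s\le1/2$. Conversely, the condition controls the last term and gives $\tau\le h_2\le h_k$, so (2) controls the others. □

## 3 Elliptic estimates

In Sections 3 and 4 the constants are uniform in $\tau\in(0,1]$. By diagonalizing $\Gamma$, it suffices to give the proofs for $\Gamma=ee^\top$ with $|e|=1$.

**Lemma 4.** *The matrix $K_f^\tau$ is nondecreasing in $f$, and $0\le K_f^\tau\le(\int f)I$. For continuous profiles with values in $[m/2,2M]$, $|\Phi(f)-\Phi(g)|\le C\|f-g\|_\infty$.*

*Proof.* Restricting a test function gives monotonicity, and $\phi=0$ gives the upper bound. Stretching a test function vertically gives $K^\tau_{\lambda f}\le\lambda K_f^\tau$ for $\lambda\ge1$. Now use $g\le(1+2\|f-g\|_\infty/m)f$, and exchange $f$ and $g$. □

**Flattening.** Give the slab $\Sigma=\mathbb T^d\times(0,\tau)$ its normalized volume, and write $\langle\cdot\rangle$ for the average. Let $Z$ be Lipschitz on $\Sigma$, with $Z(x,0)=0$, $Z(x,\tau)=\tau f(x)$ and $\partial_yZ\ge c>0$. The bi-Lipschitz substitution $z=Z(x,y)$ gives
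$$\Phi(f)=\min_{\phi\in H^1(\Sigma)}\big\langle(e+\nabla\phi)\cdot\mathcal A(\nabla Z)(e+\nabla\phi)\big\rangle,\qquad 
\mathcal A(\zeta,\eta)=\begin{pmatrix}\eta I&-\zeta\\-\zeta^\top&(1+|\zeta|^2)/\eta\end{pmatrix}.\tag{5}$$
The left side does not depend on the interior values of $Z$. We will use this freedom separately for each frequency.

Fix $\alpha\in(0,1)$ and $C_0$. Call a smooth profile $p$ *admissible* if $m/2\le p\le2M$ and $\|p\|_{C^\alpha}+\tau\|\nabla p\|_{C^\alpha}\le C_0$. Put $Z_p=yp(x)$ and $A=\mathcal A(\nabla Z_p)$, and let $G=e+\nabla\phi$ be the minimizing field in (5). For a vector field $F$ let $\Pi F=\nabla w$, where $\langle\nabla v\cdot(A\nabla w-F)\rangle=0$ for all $v\in H^1(\Sigma)$.

**Lemma 5.** *For admissible $p$ and $1<q<\infty$, $\|G\|_\infty\le C$ and $\|\Pi F\|_q\le C_q\|F\|_q$.*

*Proof.* We use two interior estimates. Let $A$ be bounded, measurable, uniformly elliptic, and $C^\alpha$ in $x$ uniformly in $y$. If $w\in H^1(B_2)$ solves $\operatorname{div}(A\nabla w-F)=0$ in a ball $B_2\subset\mathbb R^{d+1}$, then
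$$\|\nabla w\|_{L^q(B_1)}\le C\big(\|F\|_{L^q(B_2)}+\|w\|_{H^1(B_2)}\big).$$
This holds for $2\le q<\infty$ (the interior form of the estimate of Dong and Kim [7]), and for $q=\infty$ when $F=0$ (Dong [6]). The constant depends only on $d,q,\alpha$ and the stated bounds. No regularity in $y$ is required.

Extend $w$ evenly across $y=0$. With $\mathsf R$ the reflection in $y$, extend $A$ as $\mathsf RA\mathsf R$ and $F$ as $\mathsf RF$. Then extend everything with period $2\tau$ in $y$. Folding test functions shows that the equation holds on $\mathbb R^{d+1}$, and the hypotheses hold uniformly in $\tau$. Averages over a fixed large ball are comparable to averages over $\Sigma$, and the Poincaré constant of $\Sigma$ is bounded. With the energy estimate this bounds $\Pi$ for $q\ge2$. Since $\Pi$ is self-adjoint, duality covers $q<2$. The case $q=\infty$, applied to $e\cdot x+\phi$, bounds $G$. □

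## 4 Expansion to every order

For $0<h\le1$ put $\omega(h)=\min(1,h/\tau)$ and $\|a\|_{q,h}=\|a\|_q+h\|\nabla a\|_q$. Extend a smooth function $a$ on $\mathbb T^d$ to $\Sigma$ by
$$\mathsf E_ha(x,y)=\tau a(x)\Big(1-\frac{\tau-y}{\tau\omega(h)}\Big)_+.$$
This function vanishes at $y=0$, equals $\tau a$ at $y=\tau$, and is supported in a layer of normalized volume $\omega(h)$. Since $\tau\omega(h)\le h$,
$$\|\nabla\mathsf E_ha\|_q\le\omega(h)^{1/q-1}\|a\|_{q,h}\qquad(1\le q\le\infty).\tag{6}$$
Let $T_k=T_k^p$ be the symmetric form $D^k\Phi(p)/k!$.

**Proposition 6.** *Let $p$ be admissible. The forms $T_k$ exist on smooth functions, and $T_1(a)=\int a\psi_p$ with $\|\psi_p\|_\infty\le C$. For $k\ge2$, scales $\lambda_i\in(0,1]$ and exponents $q_i\in(1,\infty)$ with $\sum1/q_i=1$,*
$$|T_k(a_1,\dots,a_k)|\le C\prod_{i=1}^k\omega(\lambda_i)^{1/q_i-1}\|a_i\|_{q_i,\lambda_i},\tag{7}$$
*where $C$ depends on $k$ and the exponents but not on the scales. For each $r\ge1$ there is $\epsilon_r>0$ with the following property. If $V$ is Lipschitz, $V(\cdot,0)=0$, $V(\cdot,\tau)=\tau a$ and $\|\nabla V\|_\infty\le\epsilon_r$, then*
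$$\Big|\Phi(p+a)-\Phi(p)-\sum_{k=1}^rT_k(a,\dots,a)\Big|\le C_r\|\nabla V\|_{r+1}^{r+1}.\tag{8}$$

*Proof.* Put $\mathsf B=\mathcal A(\nabla Z_p+\nabla V)-A$, so that $|\mathsf B|\le C|\nabla V|$. The minimizing field $G'$ for $A+\mathsf B$ satisfies $G'=G-\Pi\mathsf BG'$, and its energy is $\Phi(p)+\langle G\cdot\mathsf BG'\rangle$. For small $\|\nabla V\|_\infty$ this gives
$$\Phi(p+a)-\Phi(p)=\sum_{j\ge1}(-1)^{j-1}\big\langle G\cdot\mathsf B(\Pi\mathsf B)^{j-1}G\big\rangle,\tag{9}$$
which is analytic in $\nabla V\in L^\infty$.

Take $V=\sum t_iV_i$ with $V_i=\mathsf E_{\lambda_i}a_i$, and extract the coefficient of $t_1\cdots t_k$. It is a signed sum, over ordered partitions $(I_1,\dots,I_j)$ of $\{1,\dots,k\}$, of the terms
$$\langle G\cdot\mathsf B_{I_1}\Pi\mathsf B_{I_2}\cdots\Pi\mathsf B_{I_j}G\rangle,\qquad|\mathsf B_I|\le C\prod_{i\in I}|\nabla V_i|.$$
Apply Hölder's inequality from right to left. Each $\Pi$ acts on a space $L^q$ with $1<q<\infty$, so Lemma 5 and (6) give (7). For $k=1$ we obtain $|T_1(a)|\le C\|a\|_{1,h}$ for every $h$. Letting $h\to0$ gives the bounded density $\psi_p$.

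For (8), consider first the terms of (9) with $j>r$. Put the leftmost factor $\mathsf B$ and the $r$ rightmost ones in $L^{r+1}$, and the rest in $L^\infty$. The resulting bounds $C^j\|\mathsf B\|_\infty^{j-r-1}\|\mathsf B\|_{r+1}^{r+1}$ are summable when $\epsilon_r$ is small.

In the terms with $j\le r$, expand each $\mathsf B$ pointwise in $\nabla V$ through degree $r$. The products of total degree at most $r$ make up the Taylor polynomial. Since $|\nabla V|\le1$, every other product has factors bounded by $C|\nabla V|^{m_i}$, with integers $m_i\ge1$ and $\sum m_i=r+1$. Hölder's inequality with exponents $(r+1)/m_i$ finishes the proof. □

Let $S_h$ be the Fourier multiplier $\chi_0(h\xi)$, where $\chi_0$ is a smooth even compactly supported cutoff equal to one near zero. On $\mathcal F_s$ we have $\|f-S_hf\|_\infty\le Ch^s$. A function with frequencies $O(1/h)$ satisfies Bernstein's inequality $\|a\|_{q,h}\le C\|a\|_q$.

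**Lemma 7 (thin limit).** *For $s<1/2$, $f\in\mathcal F_s$ and small $\tau$, $\|K_f^\tau-K_f^0\|\le C\tau^{s/(1-s)}$.*

*Proof.* Let $h_*=L\tau^{1/(1-s)}$, with $L$ a large constant. Let $h$ run over the scales $2^{-j}\tau\ge h_*$, $j\ge1$, and set
$$Z=yS_\tau f+\sum_h\mathsf E_h(S_hf-S_{2h}f).$$
Then $Z(\cdot,\tau)=\tau f_*$ with $\|f_*-f\|_\infty\le Ch_*^s$. We have $\tau\|\nabla S_\tau f\|_\infty\le C\tau^s$. By (6), the field $D=\nabla Z-(0,f)$ therefore satisfies
$$\|D\|_\infty\le C(\tau^s+L^{s-1}),\qquad\|D\|_2^2\le C\Big(\tau^s+\sum_h\tau^{1/2}h^{s-1/2}\Big)^2\le Ch_*^s.$$
In particular (5) applies to $Z$.

Let $g$ be the minimizing field for $K^0_f$, which is bounded by Schauder's estimate. The flux $\mathcal A(0,f)(g,0)=(fg,0)$ is orthogonal to gradients on $\Sigma$. Completing the square in (5) about $(g,0)$ gives
$$0\le\langle\partial_yZ\,|g|^2\rangle-\Phi(f_*)\le C\|D\|_2^2.$$
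The first term is $\int f_*|g|^2=e^\top K_f^0e+O(h_*^s)$. Lemma 4 replaces $f_*$ by $f$ in the second. □

# Part II. Gentle surfaces

## 5 Higher-order corrections and the upper bound

**Pilot.** Put $\bar h=(\log n/n)^{1/(2s+d)}$ and apply $S_{\bar h}$ to the empirical measure of half the sample. By Bernstein's exponential inequality on a polynomially fine grid, the result is within $C\bar h^s$ of $f$ in supremum norm, outside an event of probability $n^{-2}$. Choose a nearly closest element of a countable uniformly dense subset of $\mathcal F_s$. This gives a measurable $\tilde p\in\mathcal F_s$ with the same property. By Lemma 4 the estimator $\Phi(\tilde p)$ shows, for every $\theta$, that
$$\mathcal R_n\le C(\log n/n)^{s/(2s+d)}.\tag{10}$$

Now let $\theta>\theta_0$. By [14, Theorem 6], $\operatorname{tr}(\Gamma K_f^0)$ can be estimated over $\mathcal F_s$ with error $Cn^{-\min(1/2,4s/(4s+d))}$. With Lemma 7 this proves the upper bound of Theorem 1 for $s<1/2$.

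For the rest of this section let $s\ge1/2$. We condition on the pilot and work on its good event. Clipping the final estimator to a fixed interval containing the range of $\Phi$ makes the other event negligible.

**Reduction to a polynomial.** Write
$$\sigma(h)=h^s/\omega(h)=\max(h^s,\tau h^{s-1}),\qquad w_k(h)=h^s\sigma(h)^{k-1}.$$
The assumption $\theta>\theta_0$ gives $\sigma(\ell_0)\le n^{-c_0}$ for some $c_0>0$. The profile $p=S_{\ell_0}\tilde p$ is admissible for a small fixed $\alpha$. This is immediate for $s>1$. For $s\le1$ it follows from $\tau\|\nabla p\|_{C^\alpha}\le C\tau\ell_0^{s-1-\alpha}$.

Put $x_*=\theta/(1-s)$ if $s<1$, and $x_*=1$ otherwise. Then $x_*>x_0:=1/(2s+d)$, $sx_*\ge\beta$ and $\sigma(n^{-x_*})\le1$. Let $h_*=Ln^{-x_*}$ with $L\ge1$. Set $\ell_j=2^{-j}\ell_0$, and let $J$ be the last index with $\ell_J\ge h_*$. Define $\Delta_0=S_{\ell_0}$, $\Delta_j=S_{\ell_j}-S_{\ell_{j-1}}$, and
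$$a_0=\Delta_0f-p,\qquad a_j=\Delta_jf\ \ (j\ge1),\qquad a=\sum_{j=0}^Ja_j=S_{\ell_J}f-p.$$
We have $\|a_j\|_{\infty,\ell_j}\le C\ell_j^s$, with an extra factor $\log n$ for $j=0$. We claim that for a large fixed $r$, and then a large fixed $L$,
$$\Big|\Phi(f)-\Phi(p)-\sum_{k=1}^rT_k(a,\dots,a)\Big|\le Cn^{-\beta}.\tag{11}$$
By Lemma 4, replacing $f$ by $p+a$ costs $Ch_*^s$. Apply (8) with $V=\sum_j\mathsf E_{\ell_j}a_j$. If $s\ge1$, then (6) gives $\|\nabla V\|_\infty\le Cn^{-c_0}\log n$, and a large $r$ suffices.

If $s<1$, then $\|\nabla V\|_\infty\le o(1)+CL^{s-1}\le\epsilon_r$. Take $r$ with $u:=r/(r+1)>s$. Summing (6) over the blocks gives
$$\|\nabla V\|_{r+1}\le C\ell_0^s\log n+C\tau^uh_*^{s-u}.$$
In the second term the logarithm from $j=0$ has been absorbed, because $h_*/\ell_0$ is polynomially small. For large $r$ the $(r+1)$st power of this bound is at most $C/n+Ch_*^s$. This proves (11).

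**The estimator.** Split the remaining observations into $r$ groups of size of order $n$, with empirical measures $P^{(i)}$. Define $\widehat a_j^{(i)}$ by replacing $f$ with $P^{(i)}$ in the definition of $a_j$. The noise-to-signal ratio at a scale $h\le\ell_0$ is
$$N(h)=(nh^{2s+d})^{-1/2}=(\ell_0/h)^{s+d/2}\ge1.$$
For $\mathbf j\in\{0,\dots,J\}^k$ put $R(\mathbf j)=(\min_i\ell_{j_i})^{d/2}\prod_iN(\ell_{j_i})$, and set
$$\widehat\Phi=\Phi(p)+T_1\Big(\sum_{j=0}^J\widehat a_j^{(1)}\Big)+\sum_{k=2}^r\ \sum_{R(\mathbf j)\le1}T_k\big(\widehat a_{j_1}^{(1)},\dots,\widehat a_{j_k}^{(k)}\big).\tag{12}$$
The linear term is unbiased for $T_1(a)$. Its variance is $O(1/n)$ because $\psi_p$ is bounded.

**One block.** Fix $k\ge2$. By symmetry assume $j_1\ge\dots\ge j_k$, and write $\lambda_i=\ell_{j_i}$. Fix $0<\eta<1/(2k)$ with $\eta x_*<c_0/2$. Use (7) with $1/q_1=1-(k-1)\eta$ and $1/q_i=\eta$ for $i\ge2$. This bounds the true block by a constant times
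$$b(\mathbf j)=\prod_i\lambda_i^s\,\omega(\lambda_i)^{1/q_i-1}=\lambda_1^s\prod_{i\ge2}\sigma(\lambda_i)\Big(\frac{\omega(\lambda_i)}{\omega(\lambda_1)}\Big)^\eta.\tag{13}$$
Blocks with $j_k=0$ carry an extra factor $(\log n)^k$, which we suppress until the final summation.

We claim that the estimate of this block has root mean squared error at most $Cb(\mathbf j)R(\mathbf j)$. Its error is a sum over nonempty sets $I$ of slots. Slot $i\in I$ contains $\Delta_{j_i}(P^{(i)}-f)$, and any other slot contains $a_{j_i}$. The covariance of $P^{(i)}-f$ is at most $C/n$ times that of Gaussian white noise $W_i$. By independence we may replace these inputs, one slot at a time, by $Cn^{-1/2}\Delta_{j_i}W_i$ without decreasing the second moment.

Let $i_0=\min I$, and suppose $q_{i_0}\le2$. Integrating over $W_{i_0}$ gives the squared norm on $L^2$ of the linear functional in that slot. Since $\|\Delta_jv\|_{q,\ell_j}\le C\|v\|_2$ for $q\le2$, this slot contributes
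$$Cn^{-1/2}=C\lambda_{i_0}^sN(\lambda_{i_0})\lambda_{i_0}^{d/2}$$
in place of its norm in (7). Gaussian moments give $\mathbb E\|\Delta_jW\|_{q,\ell_j}^2\le C\ell_j^{-d}$ for finite $q$. Hence each other slot of $I$ contributes $C\lambda_i^sN(\lambda_i)$. If $i_0=1$, the claim follows.

If $i_0>1$, change the exponents to $1/q_{i_0}=1/2$ and $1/q_1=1/2-(k-2)\eta$. This multiplies (13) by at most $(\lambda_{i_0}/\lambda_1)^{1/2}$. The bound is now
$$Cb(\mathbf j)R(\mathbf j)\,\frac{(\lambda_{i_0}/\lambda_1)^{(d+1)/2}}{N(\lambda_1)},$$
and the fraction is at most one because $s\ge1/2$. This proves the claim. Whether it is kept or dropped, a block therefore contributes at most $Cb\min(1,R)$ to the error.

**Blocks of equal scales.** Put $R_l(h)=h^{d/2}N(h)^l$, so that $R_l(h)\ge1$ exactly when $h\le h_l$. For $1\le l\le r$,
$$w_l(h)\min(1,R_l(h))\le Cn^{-\beta}\qquad(n^{-x_*}\le h\le\ell_0).\tag{14}$$
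For $l=1$ the left side is $\min(h^s,n^{-1/2})$. For $l\ge2$ and $h\le h_l$, write
$$w_l(h)=\max\big(h^{ls},\ \tau^{l-1}h^{1-l(1-s)}\big).$$
The first entry is controlled by (2). If $l(1-s)<1$, the second is largest at $h_l$, where it is at most $n^{-(l-1)\theta-\beta_l}$. Otherwise it is at most $w_l(n^{-x_*})\le n^{-sx_*}$. For $h\ge h_l$ the left side of (14) equals $n^{-l/2}(h^{d/2}\omega(h))^{1-l}$. This decreases in $h$, so it is bounded by its value at $\max(h_l,n^{-x_*})$, which we have just controlled.

**Summation.** Write $\lambda_i=n^{-x_i}$. The points $x$ lie on a lattice of spacing $1/\log_2n$ in the simplex $x_*\ge x_1\ge\dots\ge x_k\ge x_0$. On this simplex $b\min(1,R)\asymp n^{-\gamma(x)}$, where $\gamma$ is continuous, piecewise affine and independent of $n$. The hyperplane $R=1$ cuts the simplex into at most two polytopes. On each of them $\gamma$ is concave, because $-\log\omega(h)$ is convex in $\log h$. By (14), $\gamma\ge\beta$ on the diagonal.

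We show that $\gamma>\beta$ off the diagonal. By concavity it suffices to check the nondiagonal vertices of the polytopes. They lie on edges of the simplex, and there are two cases.

*First case: $x=(x_1,\dots,x_1,x_0,\dots,x_0)$ with $l$ entries $x_1$, where $1\le l<k$.* By (13), $b\min(1,R)$ is the left side of (14) times $k-l$ factors. Each factor is at most $\sigma(\ell_0)n^{\eta x_*}\le n^{-c_0/2}$, so $\gamma>\beta$. This also covers the diagonal point $(x_0,\dots,x_0)$.

*Second case: $x_1=x_*>x_k$.* By (13), $b\le n^{-sx_*}\prod_{i\ge2}\sigma(\lambda_i)(\lambda_in^{x_*})^\eta$. The logarithm of each factor is convex in $x_i$. The factor is at most one at $x_i=x_*$, and at most $n^{-c_0/2}$ at $x_i=x_0$. So every factor is at most one and the last is polynomially small. Again $\gamma>\beta$.

In particular $\gamma>\beta$ on the compact face $x_k=x_0$, which absorbs the suppressed logarithms. Along the diagonal the formulas after (14) show that $\gamma$ has no constant piece unless $k(1-s)=1$. Thus $\{\gamma=\beta\}$ is finite, or is contained in a segment in that exceptional case.

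A continuous piecewise affine function on a polytope grows at least linearly with the distance from its minimizing set. The lattice sum of $n^{-\gamma}$ is therefore $O(n^{-\beta})$, and $O(n^{-\beta}\log n)$ in the exceptional case. Minkowski's inequality and (11) now prove the upper bound of Theorem 1.

## 6 The symbol of order k

Take first $\Gamma=ee^\top$. For a smooth profile $f$ with minimizer $\phi$ in (1), put $g=e+\nabla_x[\phi(x,\tau f(x))]$ and $\zeta=\tau\nabla f$. Letting $h\to0$ in the linear term of (9) with $V=\mathsf E_ha$ shows that $\psi_f=G\cdot(\partial_\eta\mathcal A)G$ on the upper face. There $G=(g,G_y)$, and the boundary condition reads $(1+|\zeta|^2)G_y/f=\zeta\cdot g$. This gives Hadamard's formula in the form
$$\psi_f=g\cdot g-\frac{(\zeta\cdot g)^2}{1+\zeta\cdot\zeta}.\tag{15}$$

For $0\ne\xi\in2\pi\mathbb Z^d$, test the Euler equation of (1) against the harmonic function $v=e^{-i\xi\cdot x}\cosh(|\xi|z)$. Its normal derivative vanishes on the lower face. On the upper face,
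$$\partial_zv-\tau\nabla f\cdot\nabla_xv=\operatorname{div}\big(i\xi|\xi|^{-1}e^{-i\xi\cdot x}\sinh(\tau|\xi|f)\big).\tag{16}$$
Apply Green's formula and (16) to $\int\nabla\phi\cdot\nabla v$, and integrate $e\cdot\nabla v$ in $z$. The result is
$$\int_{\mathbb T^d}(\xi\cdot g)\,e^{-i\xi\cdot x}\sinh(\tau|\xi|f)\,dx=0.\tag{17}$$

By elliptic regularity in (5), $g$ depends smoothly on the coefficients of a real trigonometric perturbation of $f=1$. Extend its Taylor coefficients complex-linearly, and expand along $f=1+\sum_{j<k}t_je^{i\xi_j\cdot x}$. Write $\xi_I=\sum_{j\in I}\xi_j$, and assume $\xi_I\ne0$ for nonempty $I$.

By translation invariance, the coefficient of $\prod_{j\in I}t_j$ in $g$ has the form $g_Ie^{i\xi_I\cdot x}$. Here $g_\emptyset=e$, and for $I\ne\emptyset$ the vector $g_I$ is parallel to $\xi_I$, because $g-e$ is a gradient. Identity (17) determines these vectors recursively:
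$$\sum_{I'\subseteq I}(\xi_I\cdot g_{I'})\,(\tau|\xi_I|)^{|I\setminus I'|}\,c_{|I\setminus I'|}=0\qquad(I\neq\emptyset),\tag{18}$$
where $c_l=1$ for even $l$ and $c_l=\coth(\tau|\xi_I|)$ for odd $l$. Substitution in (15) gives
$$k!\,T_k^1(e^{i\xi_1\cdot x},\dots,e^{i\xi_k\cdot x})=\Lambda_k(\tau\xi_1,\dots,\tau\xi_{k-1})\,\mathbf 1\{\xi_1+\dots+\xi_k=0\}.$$
Formulas (15) and (18) define the real function $\Lambda_k$ at all real frequencies with nonzero partial sums. It extends to general $\Gamma$ by linearity. In particular,
$$\Lambda_2(\xi)=-2\,\frac{\xi^\top\Gamma\xi}{|\xi|^2}\,|\xi|\coth|\xi|.\tag{19}$$

**Lemma 8.** *Let $\nu$ be a unit vector. As $\lambda\to\infty$, $\lambda^{1-k}\Lambda_k(\lambda\,\cdot)$ converges uniformly near $(\nu,\dots,\nu)$ to a continuous function. Its value at that point is $2(-1)^{k-1}(k-1)!\,\nu^\top\Gamma\nu$.*

*Proof.* Near that point all partial sums stay away from zero. After dividing $g_I$ by $\lambda^{|I|}$, the limit is therefore obtained by setting $\tau=1$ and replacing $\coth$ by one.

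Let $\Gamma=ee^\top$ and $\xi_j=\nu$ for all $j$. Write $\gamma_l=\nu\cdot g_I$ for $|I|=l$. The recursion becomes
$$\sum_{j=0}^l\binom lj\gamma_j\,l^{\,l-j}=0\qquad(l\ge1).$$
Its unique solution is $\gamma_1=-\gamma_0$ and $\gamma_l=0$ for $l\ge2$. Put $w=(\sum t_j)e^{i\nu\cdot x}$. Modulo the squares $t_j^2$, we thus have $g=e-(e\cdot\nu)w\nu$ and $\zeta=iw\nu$. Then (15) equals
$$|e|^2-(e\cdot\nu)^2+(e\cdot\nu)^2\,\frac{1-w}{1+w}.$$
The coefficient of $w^{k-1}$ is $2(-1)^{k-1}(e\cdot\nu)^2$. Extracting $t_1\cdots t_{k-1}$ gives the factor $(k-1)!$. □

For a Schwartz function $\varphi$, let $\varphi_h$ be the periodization of $\varphi(\cdot/h)$.

**Lemma 9.** *For each $k\ge2$ there are $c>0$, $L_k\ge0$ with $L_2=0$, and a finite family of real mean-zero functions in $C_c^\infty(\mathbb R^d)$, with the following property. Whenever $h$ is small and $\tau\ge L_kh$, some member $\varphi$ satisfies*
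$$|T_k^1(\varphi_h,\dots,\varphi_h)|\ge c\,h^d\omega(h)^{1-k}.$$

*Proof.* Put $U(\varphi_1,\dots,\varphi_k)=h^{-d}\omega(h)^{k-1}T_k^1(\varphi_{1,h},\dots,\varphi_{k,h})$. For fixed Schwartz inputs, (7) with all $q_i=k$ gives
$$|U|\le C\prod_i\|\varphi_i\|_{W^{1,k}(\mathbb R^d)}+o(1)\tag{20}$$
as $h\to0$, uniformly in $\tau$.

Choose a unit vector $\nu$ with $\nu^\top\Gamma\nu\ne0$. Let $\widehat\varphi_1=\dots=\widehat\varphi_{k-1}$ be a nonnegative bump supported close to $\nu$, and let $\widehat\varphi_k=1$ on the ball of radius $2k$. Up to a positive constant, $U$ is a Riemann sum of
$$\omega(h)^{k-1}\Lambda_k(\tau\xi/h)\prod_{i<k}\widehat\varphi_i(\xi_i).$$
By Lemma 8, when $\tau/h$ is large the factor in front of the product has a fixed sign and is bounded away from zero on the support. For $k=2$ this holds for every $\tau/h$, by (19). Hence $|U|\ge c$.

Mean-zero test functions are dense in $W^{1,k}(\mathbb R^d)$, since a widely spread bump of unit mass has small norm. By (20) we may replace the inputs by fixed functions of this kind and keep $|U|\ge c/2$. Splitting them into real and imaginary parts and polarizing the symmetric form $U$ gives the finite family. □

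## 7 Oscillation lower bounds

**Lemma 10 (mixtures).** *Let $f_t=f_0+\sum_jt_jb_j$ be positive densities for all $|t_j|\le1$. Suppose the $b_j$ have mean zero and vanish outside disjoint cells, and put $\kappa_j=\int b_j^2/f_0$. Let $\mu_0,\mu_1$ be laws on $[-1,1]$ with equal moments of orders below $k$, each with mass at least $1/2$ at zero. Let $\mathsf Q_i$ be the law of the sample when the $t_j$ are independent with law $\mu_i$. Then*
$$\operatorname{KL}(\mathsf Q_1,\mathsf Q_0)\le2\sum_j\sum_{l\ge k}\frac{(n\kappa_j)^l}{l!}.$$

*Proof.* The cell masses $\pi_j$ do not depend on $t$. Condition on the cell of each observation, which makes the cells independent. Suppose cell $j$ holds $n_j$ observations. Relative to $f_0$, its likelihood is
$$\int\prod_u\big(1+t\,b_j(X_u)/f_0(X_u)\big)\,d\mu_i(t)\ge\tfrac12.$$
Products over different subsets of the observations are orthogonal, and the moments of the two priors differ by at most one. So the chi-square divergence in this cell is at most $2\sum_{l\ge k}\binom{n_j}l(\kappa_j/\pi_j)^l$. It bounds the Kullback–Leibler divergence. Sum over cells and use $\mathbb E\binom{n_j}l=\binom nl\pi_j^l$. □

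We use the lemma through the usual testing argument. Suppose the mixtures are within $1/4$ in total variation. Suppose also that $\Phi$ lies below a fixed value with probability at least $7/8$ under one prior, and exceeds that value by $2\Delta$ with probability at least $7/8$ under the other. Thresholding an estimator at the midpoint gives $\mathcal R_n\ge\Delta/2$.

**Parametric bound.** Choose $v\in\mathbb Z^d$ with $v^\top\Gamma v\ne0$, and let $u(t)=\Phi(1+t\cos(2\pi v\cdot x))$. By (15), $u'(0)=0$. By (19) and (7), $|u''(0)|\ge c$ and $|u'''|\le C$ near zero, uniformly in $\tau$. So $|u'|\ge c'$ near a small fixed $t_0>0$. Comparing $t_0$ with $t_0+c''n^{-1/2}$ gives
$$\mathcal R_n\ge cn^{-1/2}.\tag{21}$$

**Proposition 11.** *Fix $k\ge2$ and any $\theta\ge0$. Let $0<h\le h_k$, $\tau\ge L_kh$ and $\delta=\min(h^s,\omega(h))$. Then $\mathcal R_n\ge c_k\,\delta^k\omega(h)^{1-k}$.*

*Proof.* Write $\omega=\omega(h)$ and $w=\delta^k\omega^{1-k}$. Take $\varphi$ from Lemma 9, and choose $\asymp h^{-d}$ translates of $\varphi_h$ with disjoint supports. Put
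$$a_t=\rho\,\delta\sum_jt_j\varphi_h(\cdot-z_j),\qquad f_t=1+a_t.$$
Since $\delta\le h^s$, all $f_t$ with $|t_j|\le1$ lie in $\mathcal F_s$ when $\rho$ is small. With $P_k$ the Legendre polynomial, use the priors $\frac12\delta_0+\frac14(1\pm P_k(t))\,dt$ on $[-1,1]$, where $\delta_0$ is the unit mass at zero. Their moments agree below order $k$ and differ at order $k$. Because $h\le h_k$, Lemma 10 bounds the divergence by
$$Ch^{-d}(\rho^2nh^{2s+d})^k\le C\rho^{2k}.$$

Let $P(t)=\sum_{l=1}^kT_l^1(a_t,\dots,a_t)$. Apply (8) with $V=\mathsf E_ha_t$, whose gradient is at most $C\rho$ because $\delta\le\omega$. This gives
$$|\Phi(f_t)-\Phi(1)-P(t)|\le C\rho^{k+1}w.$$
Among monomials of degree at most $k$, only the pure powers $t_j^k$ have different expectations under the two priors. By translation invariance they all have the same coefficient in $P$. Lemma 9 shows that the two means of $P$ differ by at least $c\rho^kw$. Fix $\rho$ so small that this gap dominates the remainder and the mixtures are within $1/4$.

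For a Euclidean unit vector $u$ we have $\|a_u\|_{2,h}\le C\delta h^{d/2}$. Proposition 6, with $a_u$ in an $L^2$ slot, gives
$$|\nabla P(t)|\le C\delta h^{d/2}\le Cn^{-1/2}.$$
Both priors have infinite support. Hence $\operatorname{Var}Q\le C\,\mathbb E(Q')^2$ for all univariate polynomials $Q$ of degree at most $k$, by equivalence of norms in finite dimension. The Efron–Stein inequality gives $\operatorname{Var}P\le C/n$ under either prior.

If $w$ exceeds a large multiple of $n^{-1/2}$, Chebyshev's inequality and the testing argument give the result. Otherwise it follows from (21). □

**Proof of the lower bound in Theorem 1.** The first term of (3) is (21). If $s<1$, put $h_c=\tau^{1/(1-s)}$, so that $\omega(h_c)=h_c^s$ and $\tau/h_c\to\infty$. Since $\theta>\theta_0$, a fixed large $k$ has $h_c\le h_k$. Proposition 11 with $h=h_c$ gives $\mathcal R_n\ge c\tau^{s/(1-s)}$, which is the last term.

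The remaining terms are bounded by constant multiples of $w_k(h_k)$, where $k=2$ or $k(1-s)<1$. If $s<1$ and $h_k<h_c$, then $h_2^{2s}$, and $\tau^{k-1}h_k^{1-k(1-s)}$ when $k(1-s)<1$, are at most $h_c^s$. This case is already covered.

In all other cases $h_k^s\le\omega(h_k)$. Proposition 11 then gives $\mathcal R_n\ge cw_k(h_k)$ provided $\tau\ge L_kh_k$, which always holds for $k=2$. If $k\ge3$ and $\tau<L_kh_k$, then $w_k(h_k)\le Ch_k^{ks}\le Ch_2^{2s}$ by (2). This proves Theorem 1. □

# Part III. Steep surfaces

## 8 Fins and notches

The upper bounds of Theorem 2 are (10). On the curve $\theta=\theta_0$ we have $s\le1$ and $\tau=\tau_0\ell_0^{1-s}$. Apply Proposition 11 with $h=h_k$. Here $\tau/h_k\to\infty$ and $\delta\ge\tau_0\omega(h_k)$, so
$$\mathcal R_n\ge c_kh_k/\tau\ge c_k\,\ell_0^s\,(h_k/\ell_0).$$
Since $k$ is arbitrary, the exponent is $s/(2s+d)$. It remains to treat $\theta<\theta_0$.

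**Lemma 12.** *Let $f\ge z_0>0$ be smooth and let $|e|=1$. Suppose $e\cdot x$ oscillates by at most $D$ on each connected component of $\{x\in\mathbb R^d:f(x)>z_0\}$. Then $e^\top K_f^\tau e\le z_0+2D/\tau$.*

*Proof.* Let $\vartheta(z)=\min(1,(z-\tau z_0)_+/D)$. Above a component $O$ put
$$\phi(x,z)=\vartheta(z)\Big(\inf_{x'\in O}e\cdot x'-e\cdot x\Big),$$
and put $\phi=0$ elsewhere. This function is periodic and belongs to $H^1(\Omega_f)$. The energy density $|e+\nabla\phi|^2$ equals one below height $\tau z_0$. It is at most two in the next layer of depth $D$, and vanishes above that layer. □

**Profiles.** Take $h\asymp(\log n/n)^{1/(2s+d)}$ with $1/h$ an integer, and put $\delta=\rho h^s$. Since $\theta<\theta_0$, there is $\gamma>0$, independent of $\rho$, with $\tau\delta/h\ge n^\gamma$ for large $n$.

Choose an orthogonal basis $v_1,\dots,v_d$ of integer vectors with $v_1^\top\Gamma v_1\ne0$, and put $\nu=v_1/|v_1|$. In the coordinates $y_i=v_i\cdot x/h$, the unit cubes descend to a partition of $\mathbb T^d$ into $\asymp h^{-d}$ cells.

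Let $\chi(y_2,\dots,y_d)\in[0,1]$ be smooth and $1$-periodic, with mean $\bar\chi>0$, and let it vanish near the hyperplanes $y_i\in\mathbb Z$, $i\ge2$. For $d=1$ take $\chi=1$. Let $\varphi\in C_c^\infty(0,1)$ have mean zero, with $|\varphi|\le1$ and $\varphi(1/2)=-1$, and extend it periodically. On cell $j$ put
$$f_t=z_0+\delta\,\chi(y_2,\dots,y_d)\big(1+t_j\varphi(y_1)\big),\qquad z_0=1-\delta\bar\chi.$$
For small $\rho$ these are densities in $\mathcal F_s$. They describe a flat sheet carrying fins parallel to $\nu$. A cell with $t_j=1$ cuts its fin down to the sheet.

By Lemma 4 the matrix $H_t=K^\tau_{f_t}-z_0I$ satisfies $0\le H_t\le\delta I$. For unit $e\perp\nu$, Lemma 12 gives $e^\top H_te\le Ch/\tau=o(\delta)$. The Cauchy–Schwarz inequality for $H_t$ then controls the mixed entries. Uniformly in $t$,
$$\Phi(f_t)=z_0\operatorname{tr}\Gamma+(\nu^\top\Gamma\nu)\,\nu^\top H_t\nu+o(\delta).\tag{22}$$

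**Priors.** Take the nodes $u_i=-\frac12+i/k$, $0\le i\le k$. Lagrange interpolation gives $Q(1)=\sum c_iQ(u_i)$ for polynomials of degree at most $k$, with
$$\sum_i|c_i|\le\sum_i\frac{(3k/2)^k}{i!\,(k-i)!}=\frac{(3k)^k}{k!}\le9^k.$$
Consider the signed measure with mass one at $1$ and mass $-c_i$ at $u_i$. Normalize its negative and positive parts, and average each with the unit mass at zero. This gives laws $\mu_0,\mu_1$ with equal moments through order $k$. The law $\mu_0$ is supported in $[-\frac12,\frac12]$, and $\mu_1\{1\}\ge20^{-k}$.

Take $k=\lfloor c_1\log n\rfloor$ with $c_1=\gamma/(4\log20)$, so that $\mu_1\{1\}\ge n^{-\gamma/4}$. In Lemma 10 we have $n\kappa_j\le C\rho^2\log n$. The divergence is therefore at most
$$Cn\sum_{l>k}(C\rho^2/c_1)^l,$$
which tends to zero for a small fixed $\rho$.

**Gap.** Under $\mu_0$ we have $f_t\ge z_0+\delta\chi/2$. This last profile is constant along $\nu$, so $\phi=0$ solves its cell problem in direction $\nu$. Monotonicity gives $\nu^\top H_t\nu\ge\delta\bar\chi/2$.

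Under $\mu_1$ consider runs of $\lceil n^{\gamma/2}\rceil$ consecutive cells along $\nu$. The cells in a run are distinct, because $1/h\ge n^\gamma$. With probability at least $1-Cn\exp(-n^{\gamma/4})$, every run contains a cell with $t_j=1$. Lemma 12 then gives $\nu^\top H_t\nu\le Chn^{\gamma/2}/\tau=o(\delta)$.

By (22) the two priors separate $\Phi$ by a constant multiple of $\delta$, while the total variation between their mixtures tends to zero. Hence $\mathcal R_n\ge c(\log n/n)^{s/(2s+d)}$. This proves Theorem 2. □

## References

[1] M. J. Ablowitz, A. S. Fokas and Z. H. Musslimani, *On a new non-local formulation of water waves*, J. Fluid Mech. 562 (2006), 313–343.

[2] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā Ser. A 50 (1988), 381–393.

[3] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist. 23 (1995), 11–29.

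[4] Y. Chaubet and V. Divol, *Minimax spectral estimation of weighted Laplace operators*, arXiv:2511.22694 (2025).

[5] W. Craig and C. Sulem, *Numerical simulation of gravity waves*, J. Comput. Phys. 108 (1993), 73–83.

[6] H. Dong, *Gradient estimates for parabolic and elliptic systems from linear laminates*, Arch. Ration. Mech. Anal. 205 (2012), 119–149.

[7] H. Dong and D. Kim, *Elliptic equations in divergence form with partially BMO coefficients*, Arch. Ration. Mech. Anal. 196 (2010), 25–70.

[8] J. K. Hale and G. Raugel, *Reaction-diffusion equation on thin domains*, J. Math. Pures Appl. 71 (1992), 33–95.

[9] G. Kerkyacharian and D. Picard, *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist. 24 (1996), 485–507.

[10] D. Lannes, *Well-posedness of the water-waves equations*, J. Amer. Math. Soc. 18 (2005), 605–654.

[11] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

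[12] D. P. Nicholls and F. Reitich, *A new approach to analyticity of Dirichlet–Neumann operators*, Proc. Roy. Soc. Edinburgh Sect. A 131 (2001), 1411–1433.

[13] J. Robins, L. Li, E. Tchetgen and A. W. van der Vaart, *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections 2 (2008), 335–421.

[14] S. Schubr, *Estimating density-dependent elliptic energies and testing effective conductivity from spatial samples*, Luminary Research Archive, edition 2 (2026).

[15] R. Zwanzig, *Diffusion past an entropy barrier*, J. Phys. Chem. 96 (1992), 3926–3930.
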